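# Fejér Monotone Proximal Methods on Hadamard Manifolds and Geodesically Equivalent Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which generalized distances can replace the Riemannian one in the proximal point method on a Hadamard manifold without loss of Fejér monotonicity. Our distances are smooth on an open convex zone and have nondegenerate Hessian on the diagonal. Monotonicity may be measured with a second distance of this kind. In dimension at least three we prove that the Riemannian balls are the only possible ones, on every zone, if and only if no open set carries a nonproportional metric with the same geodesics. If the curvature has no Weyl nullity on a dense subset of the zone, the second distance is always, locally, a function of the distance of a Riemannian metric with the same geodesics. For symmetric Hadamard manifolds of dimension at least two we list all the possibilities, up to local monotone changes of scale. Real hyperbolic space has a family that depends on an arbitrary function. Every other symmetric Hadamard manifold has only Bregman distances on its flat factor plus weighted squared distances on the other factors.

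**Keywords:** Proximal Point Methods, Hadamard Manifolds, Bregman Distances, Fejér Convergence, Codazzi Tensors, Geodesically Equivalent Metrics.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x), \tag{1.1}$$

where $f$ is convex or quasiconvex on a closed convex subset $\mathcal X$ of a Hadamard manifold $(M,g)$. Given a generalized distance $D$ on an open convex set $S$ and parameters $\lambda_k>0$, the proximal point method computes

$$y^k\in\arg\min\{f(y)+\lambda_kD(y,y^{k-1}) : y\in\mathcal X\cap\bar S\}. \tag{1.2}$$

The case $D=d^2/2$, with $d$ the Riemannian distance, is due to Ferreira and Oliveira [8]. Papa Quiroz and Oliveira [18, 19] proposed the Bregman distances

$$D_h(x,y)=h(x)-h(y)-\langle \operatorname{grad}h(y),\exp_y^{-1}x\rangle. \tag{1.3}$$

In [19] one argument serves for both distances. The point $y^k$ is a $D$-projection of $y^{k-1}$ on a level set of $f$, and projecting on a convex set should not increase the distance to any point of that set. This Fejér property then yields boundedness and convergence.

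For (1.3) the argument uses that $x\mapsto\langle v,\exp_y^{-1}x\rangle$ is affine. Kristály, Li, López-Acedo and Nicolae [15] showed that this holds for all $y$ and $v$ only on flat manifolds; see also Wang, Li and Yao [21]. Later work adds hypotheses or changes the construction. Sharma and Reich [20] keep (1.3) and assume that certain auxiliary sets are convex. Ferreira et al. [7] define a Bregman distance through Busemann functions, and Jiang, Shi and Tan [14] define mirror descent through reparametrizations.

We study the inverse question: *on a given Hadamard manifold, which distances have the Fejér property at all?* No formula for $D$ is prescribed. We only ask that $D$ be smooth on $S\times S$, with nondegenerate Hessian on the diagonal. As in Auslender and Teboulle [1], monotonicity may be measured with a second such distance $H$.

Our main result is that, for $\dim M\ge3$, the answer is governed by a classical problem of Riemannian geometry. Some zone carries a Fejér monotone method with non-Riemannian $H$-balls if and only if some open set carries a nonproportional metric with the same geodesics as $g$ (Theorem 4.2). Such metrics are exceptional, and Levi-Civita [17] found their form near generic points. If the curvature has no Weyl nullity on a dense subset of the zone, we prove more: $H(u,\cdot)$ is locally a function of the distance to $u$ in a metric with the same geodesics (Theorem 4.1). Thus no Bregman theory of this kind exists on these manifolds beyond the Riemannian one. For symmetric Hadamard manifolds, which include the semidefinite and second order cones with their barrier metrics, we obtain a complete list (Theorem 5.1).

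The closest earlier results belong to differential and information geometry. Our first necessary condition, (3.8) below, is the geodesic projection property of Ay and Amari [2]. Sufficient conditions for properties of this type appear in [2, 13], and the general integrability question is described as open in [6]. We prove necessary conditions when the geodesics are those of a Riemannian metric. The hyperbolic distances in our list are instances of the geometric divergences of Kurose [16], and we claim no novelty for their construction. Curvature of the form (3.9) is known to occur for geodesically equivalent metrics, see Bolsinov, Kiosak and Matveev [4]. Weyl nullity and connections of the type (4.20) are standard tools of that subject, see Gover and Matveev [11]. Here the equivalent metric is not given, and has to be produced from an inequality for projections.

Section 2 contains the definitions. Section 3 derives differential and curvature conditions from the Fejér property. Section 4 proves the two theorems for general manifolds. Section 5 treats symmetric manifolds, with a convergence result and examples. Section 6 states what remains open.

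## 2 Some Basic Facts on Distances and Equivalent Metrics

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$, with Levi-Civita connection $\nabla$. A *zone* is a nonempty open convex set. We write

$$(X\wedge Y)U=\langle Y,U\rangle X-\langle X,U\rangle Y,\qquad (X\otimes Y)U=\langle Y,U\rangle X,\qquad X\odot Y=X\otimes Y+Y\otimes X.$$

The curvature is $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, so constant curvature $\kappa$ means $R(X,Y)=\kappa X\wedge Y$. We put $R(X,Y,U,V)=\langle R(X,Y)U,V\rangle$ and $J_vw=R(w,v)v$.

**Definition 2.1** *A* regular distance *on a zone $S$ is a $C^\infty$ function $D:S\times S\to[0,\infty)$ that vanishes exactly on the diagonal, and such that the Hessian $G^D_y$ of $D(\cdot,y)$ at $y$ is positive definite for each $y$.*

Thus $G^D$ is a Riemannian metric on $S$, and in any chart

$$D(x,y)=\tfrac12G^D_z(x-y,x-y)+o(|x-y|^2)\qquad\text{as }x,y\to z. \tag{2.4}$$

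**Definition 2.2** *Two regular distances form a* Fejér pair *$(D,H)$ on $S$ if, for each closed convex $\Omega\subset M$, each $y\in S$ and each minimizer $z$ of $D(\cdot,y)$ on $\Omega\cap S$,*

$$H(u,z)\le H(u,y)\qquad\text{for all }u\in\Omega\cap S. \tag{2.5}$$

Equivalently, every proximal step $y\mapsto z$ in $S$, for every lower semicontinuous quasiconvex $f:M\to\mathbb R\cup\{+\infty\}$ that is finite somewhere on $S$, satisfies $H(u,z)\le H(u,y)$ whenever $f(u)\le f(z)$. To see this, take $\Omega=\{f\le f(z)\}$ in one direction and an indicator function in the other.

Property (2.5) is unchanged if $H(u,\cdot)$ is composed with an increasing function, which may depend on $u$. So we classify $H$ in the following sense.

**Definition 2.3** *$H$ is* subordinate *to a regular distance $B$ if $d_yH(u,y)$ is a nonnegative multiple of $d_yB(u,y)$ for all $y\ne u$.*

For the distances $B$ used below, $d_yB\neq0$ off the diagonal. Subordination then says that $H(u,\cdot)$ is, locally on $S\setminus\{u\}$, a nondecreasing function of $B(u,\cdot)$.

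**Definition 2.4** *A Riemannian metric $\bar g$ on an open subset of $M$ is* geodesically equivalent *to $g$ if it has the same unparametrized geodesics. $M$ is* locally geodesically rigid *if every such metric on a connected open set is a constant multiple of $g$.*

If $\bar g$ is geodesically equivalent to $g$ on a zone, $\bar d(u,y)$ denotes the $\bar g$-length of the segment $[u,y]$. By a classical theorem of Weyl, a metric that is both conformal and geodesically equivalent to $g$ is locally a constant multiple of $g$. The next criteria are also classical, going back to Levi-Civita and Sinjukov; see [4, 11].

**Lemma 2.1**

**a.** *Let $G=\langle A\cdot,\cdot\rangle$ be a Riemannian metric such that, for some 1-form $\beta$,*

$$(\nabla_XG)(Y,U)=\beta(X)G(Y,U)+\beta(Y)G(X,U)+\beta(U)G(X,Y). \tag{2.6}$$

*Then $(n+2)\beta=d\ln\det A$, and $(\det A)^{1/(n+2)}G$ is geodesically equivalent to $g$.*

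**b.** *Suppose that a self-adjoint tensor $K$ on an open set is not scalar at some point and satisfies, for some vector field $\Lambda$ and all $V$,*

$$\nabla_VK=V\odot\Lambda. \tag{2.7}$$

*Then $M$ is not locally geodesically rigid. In particular this holds if some local vector field $W\not\equiv0$ has $\nabla W=cI$ for a function $c$.*

**Proof.** The torsion-free connection $\bar\nabla_XY=\nabla_XY+\beta(X)Y+\beta(Y)X$ has the same unparametrized geodesics as $\nabla$.

a. The formula for $\beta$ is the $G$-trace of (2.6) in $Y,U$. Substitution shows that the stated metric is $\bar\nabla$-parallel.

b. Add a constant multiple of $I$ so that $K>0$ near the given point. Put $A=K^{-1}$ and $\beta=-\langle A\Lambda,\cdot\rangle$. Then (2.6) holds without its first term on the right, so $2\beta=d\ln\det A$ and $(\det A)G$ is $\bar\nabla$-parallel. For the last statement take $K=W\otimes W$. ■

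**Definition 2.5** *$M$ has* Weyl nullity *at $y$ if there are $v\in T_yM\setminus\{0\}$ and $\kappa\in\mathbb R$ such that $R(X,Y)v=\kappa(X\wedge Y)v$ for all $X,Y\in T_yM$.*

The points with Weyl nullity form a closed set. Every point of a surface belongs to it. In dimension three, a point with three distinct Ricci eigenvalues does not.

## 3 Necessary Conditions for Fejér Monotonicity

Let $(D,H)$ be a Fejér pair on $S$. Write $G^D=\langle A\cdot,\cdot\rangle$ and, for $u\in S$, define

$$\rho_u(y)=-\exp_y^{-1}u,\qquad \omega_u=\langle A\rho_u,\cdot\rangle.$$

**Lemma 3.1** *There is a function $\mu\ge0$ on $S\times S$, smooth and positive near the diagonal, such that*

$$d_yH(u,y)=\mu(u,y)\,\omega_u(y). \tag{3.8}$$

**Proof.** Fix $z\ne u$, use normal coordinates at $z$, and write $G=G^D_z$. Let $X\in T_zM$ satisfy $\omega_u(X)\ge0$. For small $s>0$ put $y_s=sX$, and let $z_s$ minimize $D(\cdot,y_s)$ on $[z,u]$. Then $G(z_s,y_s)\le0$.

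Since $D(z_s,y_s)\le D(z,y_s)\to0$, compactness gives $z_s\to z$. By (2.4), $z_s=O(s)$ and

$$G(z_s-y_s,z_s-y_s)\le G(y_s,y_s)+o(s^2).$$

Hence $z_s=o(s)$, and (2.5) gives

$$0\le H(u,y_s)-H(u,z_s)=s\,d_yH(u,z)X+o(s).$$

So $d_yH(u,z)$ is nonnegative on the half-space $\{\omega_u\ge0\}$. This proves (3.8) off the diagonal.

Near a diagonal point, $u$ and the components $\omega_1,\dots,\omega_n$ of $\omega_u(y)$ are coordinates on $S\times S$. The smooth function $\partial H/\partial y_1$ vanishes on $\{\omega_1=0\}$, so its quotient by $\omega_1$ is a smooth extension of $\mu$. Differentiating (3.8) at $y=u$ gives $G^H_u=\mu(u,u)G^D_u$, whence $\mu(u,u)>0$. ■

Multiplying $A$ by a smooth positive function changes only $\mu$ in (3.8). We use this freedom in the next result.

**Proposition 3.1** *After multiplying $A$ by a smooth positive function, the following hold, with $L=A^{-1}$.*

**a.** *$A$ is a Codazzi tensor, that is, $T(X,Y,U):=\langle(\nabla_XA)Y,U\rangle$ is totally symmetric.*

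**b.** *At any point, let $a_1,\dots,a_m$ be the distinct eigenvalues of $A$, let $E_i$ be the eigenspaces and put $b_i=1/a_i$. There are numbers $\phi_1,\dots,\phi_m$ such that*

$$R(X,Y)=\kappa_{ij}\,X\wedge Y,\qquad \kappa_{ij}=\frac{\phi_i-\phi_j}{b_i-b_j},\qquad X\in E_i,\ Y\in E_j,\ i\ne j. \tag{3.9}$$

**c.** *For all $v$ and all $w,w'\perp v$,*

$$T(v,Lw,LJ_vw')=T(v,Lw',LJ_vw). \tag{3.10}$$

**Proof.** Fix $u$, and put $\rho=\rho_u$ and $N=\nabla\rho$. Thus $N$ is the Hessian of $d^2(u,\cdot)/2$. Work in a parallel frame along $\gamma(t)=\exp_u(tv)$, and let $J(t)=J_{\gamma'(t)}$. We have $N=t\mathcal Y'\mathcal Y^{-1}$, where $\mathcal Y''+J\mathcal Y=0$, $\mathcal Y(0)=0$ and $\mathcal Y'(0)=I$. Hence

$$N=I-\frac{t^2}{3}J(0)-\frac{t^3}{4}J'(0)+O(t^4). \tag{3.11}$$

Let $\theta_u=-d_y\ln\mu(u,\cdot)$ near $u$. By (3.8), $d\omega_u=\theta_u\wedge\omega_u$, that is,

$$\langle(\nabla_XA)Y-(\nabla_YA)X,\rho\rangle+\langle[A,N]X,Y\rangle=\theta_u(X)\langle AY,\rho\rangle-\theta_u(Y)\langle AX,\rho\rangle. \tag{3.12}$$

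Define a smooth 1-form on $S$ by $\alpha(u)=\theta_u(u)$. Since $\rho=t\gamma'$, the terms of order $t$ give, at every point of $S$,

$$(\nabla_XA)Y-(\nabla_YA)X=\alpha(X)AY-\alpha(Y)AX. \tag{3.13}$$

Put $\epsilon=\theta_u-\alpha$, which vanishes at $u$. Inserting (3.13) in (3.12), with $X=Lw$ and $Y=Lw'$, gives

$$\langle[N,L]w,w'\rangle=\epsilon(Lw)\langle w',\rho\rangle-\epsilon(Lw')\langle w,\rho\rangle. \tag{3.14}$$

*Proof of b.* Define an endomorphism $\Phi$ of $T_uM$ by $\langle\Phi v,w\rangle=3(\nabla_v\epsilon)(Lw)$. Take an orthonormal basis with $Le_p=l_pe_p$. The terms of order $t^2$ in (3.14) are

$$(l_q-l_p)\langle J_ve_p,e_q\rangle=(\Phi v)_pv_q-(\Phi v)_qv_p. \tag{3.15}$$

For $v=e_q$ and $p\neq q$ the left side vanishes, so $\Phi$ is diagonal. Then (3.15) shows that $\Phi$ is a scalar $\phi_i$ on each $E_i$, and that

$$\langle J_ve_p,e_q\rangle=-\kappa_{ij}v_pv_q\qquad(e_p\in E_i,\ e_q\in E_j,\ i\ne j).$$

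Let $R^0$ be the algebraic curvature tensor that satisfies (3.9) and has $R^0(E_i,E_i)=0$, and put $R'=R-R^0$. If $E$ is an eigenspace or the orthogonal complement of one, we have shown that $R'(X,v,v,Y)=0$ for $X\in E$ and $Y\perp E$. By polarization, for $X,X'\in E$, $Y\perp E$ and any $U$, the three numbers

$$R'(X,X',U,Y),\qquad R'(X',U,X,Y),\qquad R'(U,X,X',Y)$$

are equal. They vanish by the first Bianchi identity. By the curvature symmetries this covers every quadruple with arguments in both $E$ and $E^\perp$. So $R'(E,E^\perp)=0$, which is (3.9).

*Proof of a.* Since $\Phi$ is self-adjoint and commutes with $A$, the form $(\nabla_v\epsilon)(X)=\frac13\langle\Phi v,AX\rangle$ is symmetric at $u$. As $\theta_u$ is closed, $d\alpha(u)=0$. The point $u$ is arbitrary and $S$ is simply connected, so $\alpha=d\psi$. By (3.13), $e^{-\psi}A$ is a Codazzi tensor. We replace $A$ by this tensor. All the preceding identities apply to it as well.

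*Proof of c.* Let $\ell(t)$ be the compression of $L$ to $\gamma'(t)^\perp$, a subspace preserved by $N$ and $J(t)$. By (3.14), $[N,\ell]=0$ on this subspace. From (3.11) we obtain, at $t=0$,

$$[J,\ell]=0,\qquad \tfrac13[J,\ell']+\tfrac14[J',\ell]=0.$$

The first identity holds for all $t$, because $u$ is arbitrary. Its derivative is $[J,\ell']+[J',\ell]=0$. Therefore $[J,\ell']=0$. Since $\langle\ell'w,w'\rangle=-T(v,Lw,Lw')$, this is (3.10). ■

From now on $A$ is normalized as in Proposition 3.1.

## 4 Fejér Pairs on General Hadamard Manifolds

Let $S_A$ be the open dense subset of $S$ where the number $m$ of distinct eigenvalues is locally constant. On $S_A$ the $a_i$ and $E_i$ are smooth. We recall some standard properties of Codazzi tensors [3, 16.11]. For a section $Y$ of $E_j$ and $U\in E_k$, differentiating $AY=a_jY$ gives

$$T(X,Y,U)=X(a_j)\langle Y,U\rangle+(a_j-a_k)\langle\nabla_XY,U\rangle. \tag{4.16}$$

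In particular,

$$T(X,Y,Y')=X(a_j)\langle Y,Y'\rangle\qquad(Y,Y'\in E_j). \tag{4.17}$$

By the symmetry of $T$, each $E_j$ is integrable with totally umbilic leaves, and $da_j$ vanishes on $E_j$ if $\dim E_j\ge2$.

We call a point of $S_A$ *collinear* if the points $(b_i,\phi_i)$ lie on a line, that is, if all the $\kappa_{ij}$ are equal. The noncollinear points form an open set, on which $m\ge3$.

### 4.1 The Noncollinear Case

**Lemma 4.1** *At a noncollinear point, $G=\langle A\cdot,\cdot\rangle$ satisfies (2.6).*

**Proof.** Choose any unit vectors $e_i\in E_i$, and write $T_{ijk}=T(e_i,e_j,e_k)$. We work in the complex span of $e_1,\dots,e_m$, extending all tensors multilinearly. Identity (3.10) remains valid for complex vectors. Indeed, replace $w$ by $\langle v,\xi\rangle w-\langle v,w\rangle\xi$, and $w'$ likewise. This gives a polynomial identity without constraints, in which we may then choose $\xi$ with $\langle v,\xi\rangle=1$.

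Let $\Phi e_i=\phi_ie_i$. By (3.9), $R(w,Lw)=w\wedge\Phi w$ for $w$ in this span. Consequently, for any number $s$,

$$v=(L-s)w\ \text{ and }\ \langle v,w\rangle=0\quad\Longrightarrow\quad J_vw=\langle\Phi w,v\rangle w. \tag{4.18}$$

Fix $0<s<\min b_i$ and put $q_i=(1-sa_i)^{-1}>1$. Consider the subspace

$$\Sigma=\Big\{x\in\mathbb R^m:\ \sum x_i=\sum b_ix_i=0\Big\}.$$

By noncollinearity, $\sum\phi_ix_i$ does not vanish identically on $\Sigma$. Neither does any coordinate, because the $m\ge3$ numbers $b_i$ are distinct. Let $x$ belong to the dense subset of $\Sigma$ where all these linear forms are nonzero. Choose complex numbers $v_i$ with $a_i(q_i-1)v_i^2=x_i$, and set

$$v=\sum v_ie_i,\qquad w=\sum a_iv_ie_i,\qquad w'=\sum a_iq_iv_ie_i.$$

Then $v=Lw=(L-s)w'$. The equations of $\Sigma$ are equivalent to $\sum a_iv_i^2=\sum q_ia_iv_i^2=0$, that is, to $w,w'\perp v$. By (4.18), $w$ and $w'$ are eigenvectors of $J_v$, and their eigenvalues differ by $\sum\phi_ix_i\ne0$. So (3.10) gives

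$$T\Big(v,v,\sum q_iv_ie_i\Big)=0.$$

This holds for all $2^m$ choices of signs of the $v_i$. Hence the parts of this cubic with different parities in $v_1,\dots,v_m$ vanish separately.

For distinct $i,j,k$ we obtain $T_{ijk}(q_i+q_j+q_k)=0$, so $T_{ijk}=0$.

Now fix $i$, and put $\tau_i=T_{iii}/(3a_i)$ and $\tau_j=T_{ijj}/a_j$ for $j\ne i$. The part that is odd only in $v_i$ gives

$$\sum_j\tau_j(q_i+2q_j)\,a_jv_j^2=0.$$

By density, this linear relation among the $a_jv_j^2$ follows from the two equations of $\Sigma$. So $\tau_j(q_i+2q_j)$ is an affine function of $q_j$. The same is then true of $(\tau_j-\tau_i)(q_i+2q_j)$, which vanishes for $j=i$. Thus

$$(\tau_j-\tau_i)(q_i+2q_j)=c(s)(q_j-q_i).$$

Put $r_j=(\tau_j-\tau_i)/(a_j-a_i)$ for $j\ne i$. Division by $q_iq_j(a_j-a_i)$ gives

$$r_j\big(3-s(a_j+2a_i)\big)=s\,c(s).$$

This holds for all $s$ in an interval. Comparing two indices $j,k\ne i$ gives $r_j=r_k$ and $r_ja_j=r_ka_k$. Hence all $r_j$ vanish, and $\tau_j=\tau_i$.

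Let $\beta$ be the linear form that equals $da_i/(3a_i)$ on each $E_i$. By (4.17) we have proved that $T_{iii}=3\beta(e_i)a_i$ and $T_{ijj}=\beta(e_i)a_j$. Therefore $T(v,v,v)=3\beta(v)G(v,v)$ on the span of the $e_i$. Every tangent vector lies in such a span, and polarization gives (2.6). ■

### 4.2 The Collinear Case

At a collinear point with $m\ge2$, let $\kappa$ be the common value of the $\kappa_{ij}$, and put

$$Z(X,Y)=R(X,Y)-\kappa X\wedge Y.$$

Then $Z(E_i,E_j)=0$ for $i\ne j$. By the curvature symmetries and the first Bianchi identity, $Z$ vanishes on four eigenvectors unless they all lie in one eigenspace.

Let $C_i\subset E_i$ be the span of the vectors $Z(X',X)X$ with $X,X'\in E_i$. If $U\in E_i$ is orthogonal to $C_i$, then $Z(\cdot,\cdot,\cdot,U)$ is totally skew, hence zero. We call a vector with $Z(\cdot,\cdot,\cdot,U)=0$ *null*. A nonzero null vector gives Weyl nullity.

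**Lemma 4.2** *At such a point, $T(X',Y,Y')=0$ for $X'\in C_i$ and $Y,Y'\perp E_i$.*

**Proof.** The space $C_i$ is spanned by the vectors $X'$ that satisfy $Z(X',X)X=\zeta X'$ for some unit $X\in E_i$ and some $\zeta\ne0$. For these, $X'\perp X$, so $T(\cdot,X,X')=0$ by (4.17).

Let $Y\in E_j$ be a unit vector, $j\ne i$, and take $v=X+Y$ and $w=X-Y$. Then $w,X'\perp v$, and

$$J_vw=\kappa|v|^2w,\qquad J_vX'=(\kappa|v|^2+\zeta)X'.$$

By (3.10), $T(v,Lw,X')=0$, which reduces to $T(Y,Y,X')=0$.

If $Y'$ is a unit vector in a third eigenspace $E_k$, the same argument applies to $v=X+Y+Y'$ and $w=Y-Y'$. It gives $(b_j-b_k)T(Y,Y',X')=0$. ■

**Proposition 4.1** *Let $n\ge3$. If $S_A$ contains a nonempty open set of collinear points with $m\ge2$, then $M$ is not locally geodesically rigid.*

**Proof.** We shrink the open set whenever necessary. By (4.16) and Lemma 4.2, $\nabla_YY\perp C_i$ for every section $Y$ of $E_j$ with $j\ne i$. There are two cases.

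*Case 1: $d\kappa\ne0$.* For orthonormal $U,X,Y$, the second Bianchi identity gives

$$U(\kappa)+(\nabla_UZ)(X,Y,Y,X)+(\nabla_XZ)(Y,U,Y,X)+(\nabla_YZ)(U,X,Y,X)=0. \tag{4.19}$$

By the Leibniz rule, $\nabla_VZ$ vanishes on four eigenvector fields if no three of them lie in one eigenspace. It also vanishes if two of its arguments are null vector fields.

Take $X\in E_i$ and $Y\in E_j$ with $i\ne j$. If $U$ lies in a third eigenspace, (4.19) gives $U(\kappa)=0$. If $U\in E_i$, it gives

$$U(\kappa)=-\langle Z(U,X)X,\nabla_YY\rangle=0.$$

Since $d\kappa\ne0$ and $n\ge3$, we must have $m=2$ and, after relabeling, $\dim E_1=n-1$ and $E_2=\mathbb RU$. Here $U$ is a unit null field with $U(\kappa)\ne0$.

The field $\nabla_UU$ lies in $E_1$ and is orthogonal to $C_1$, so it is null. If it were nonzero somewhere, we could take $X=\nabla_UU/|\nabla_UU|$ in (4.19) and obtain $U(\kappa)=0$. Hence $\nabla_UU=0$.

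By umbilicity, $\nabla_XU=\chi X$ for $X\in E_1$ and some function $\chi$. For $X,X'\in E_1$,

$$0=R(X,X')U=X(\chi)X'-X'(\chi)X,$$

so $\chi$ is constant along $E_1$. As $\nabla U$ is self-adjoint, locally $U=\operatorname{grad}t$ and $\chi=\chi(t)$. Choose $\varphi>0$ with $\varphi'=\chi\varphi$. Then $W=\varphi(t)U$ satisfies $\nabla W=\varphi'I$, and Lemma 2.1b applies.

*Case 2: $\kappa$ is constant.* On the bundle $\mathbb R\oplus TM$ consider the connection

$$\hat\nabla_V(s,X)=\big(V(s)-\langle V,X\rangle,\ \nabla_VX+\kappa sV\big). \tag{4.20}$$

Its curvature is $\hat R(U,V)(s,X)=(0,Z(U,V)X)$. If $Z\equiv0$, there is a local parallel section $(s,W)$ with $W\ne0$. Then $\nabla W=-\kappa sI$, and Lemma 2.1b applies. So we may assume that $Z$ is nowhere zero on $E:=E_1$. In particular, $2\le\dim E<n$.

We first construct a parallel subbundle. Let $\xi\perp E$ be the mean curvature vector of the umbilic leaves of $E$. Since $R(E,E)E\subset E$ and $\dim E\geq 2$, the Codazzi equation of the leaves gives $\nabla_X\xi\in E$ for $X\in E$. Therefore

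$$\hat E=(0\oplus E)+\mathbb R(1,-\xi)$$

is preserved by $\hat\nabla_X$ for $X\in E$.

Let $\mathcal M$ be the smallest $C^\infty$-module of sections that contains all $\hat R(X,X')\tau$ and is closed under all $\hat\nabla_X$. Here $X,X'$ are sections of $E$, and $\tau$ is any section of $\mathbb R\oplus TM$. The elements of $\mathcal M$ are sections of $\hat E$.

The bundle $E^\perp$ has a local frame of fields $Y$ with $[Y,E]\subset E$, obtained by projecting the transversal coordinate fields of a foliated chart. Since $\hat R(Y,X)=0$, we have

$$[\hat\nabla_Y,\hat\nabla_X]=\hat\nabla_{[Y,X]},\qquad [\hat\nabla_Y,\hat R(X,X')]=\hat R([Y,X],X')+\hat R(X,[Y,X']).$$

The second formula follows from the first and the Jacobi identity. Thus $\mathcal M$ is also closed under $\hat\nabla_Y$. On an open set where their span has maximal dimension, the values of $\mathcal M$ form a parallel subbundle $\hat F\subset\hat E$.

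At each point some section $(0,X)\in\mathcal M$ is nonzero, and $\hat\nabla_X(0,X)$ has first component $-|X|^2$. Hence

$$\hat F=(0\oplus F)+\mathbb R(1,\eta),$$

where $0\ne F\subset E$ is a smooth distribution and $\eta\perp F$ is a smooth field.

We now derive a solution of (2.7). Let $P$ be the orthogonal projection on $F$ and $Q=I-P$. Both are nonzero. That $\hat F$ is parallel means

$$Q\nabla_VX=-\langle V,X\rangle\eta\quad(X\in F),\qquad Q\nabla_V\eta=-\kappa QV-\langle V,\eta\rangle\eta.$$

The first equation gives $\nabla_VP=-PV\odot\eta$. Differentiating $P\eta=0$ and using the second, we obtain

$$\nabla\eta=|\eta|^2P-\kappa Q-\eta\otimes\eta.$$

This tensor is self-adjoint, so locally $\eta=\operatorname{grad}\ln\sigma$ with $\sigma>0$. Put $W=\operatorname{grad}\sigma$ and $c=|W|^2+\kappa\sigma^2$. Then

$$\nabla W=-\kappa\sigma I+(c/\sigma)P,\qquad \operatorname{grad}c=2\nabla_WW+2\kappa\sigma W=0.$$

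It follows that $K=W\otimes W+cP$ satisfies $\nabla_VK=-\kappa\sigma\,V\odot W$.

If $K$ is not scalar somewhere, Lemma 2.1b applies. Otherwise $K=cI$, because $K=c$ on $F$, and so $W\otimes W=cQ$. If $c=0$, then $\eta=0$, and $P$ is a nonscalar solution of (2.7) with $\Lambda=0$. If $c\ne0$, then $|W|^2=c$, so $\kappa=0$ and $\nabla(\sigma W)=cI$. Lemma 2.1b applies in both cases. ■

### 4.3 The Rigidity Theorems

**Theorem 4.1** *Suppose that the points without Weyl nullity are dense in the zone $S$. Then for every Fejér pair $(D,H)$ on $S$ there is a metric $\bar g$ on $S$, geodesically equivalent to $g$, such that $G^D$ is conformal to $\bar g$ and $H$ is subordinate to $\bar d^{\,2}$.*

**Proof.** The points of $S_A$ without Weyl nullity are dense. We check (2.6) at each of them.

At a noncollinear point this is Lemma 4.1. If $m=1$, then $T=0$ by (4.17), since $da_1=0$. At a collinear point with $m\ge2$ there is no nonzero null vector, so $C_i=E_i$ and $\dim E_i\ge2$ for all $i$. Then $T$ vanishes on each $E_i$ by (4.17), and on every other triple of eigenvectors by Lemma 4.2. So again $T=0$.

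By continuity, (2.6) holds on $S$ with $\beta=d\ln\det A/(n+2)$. Lemma 2.1a provides $\bar g$. By the first variation formula, $d_y\bar d^{\,2}(u,y)$ is a positive multiple of $\bar g(\rho_u,\cdot)$, hence of $\omega_u$. The conclusion follows from (3.8). ■

**Theorem 4.2** *For a Hadamard manifold of dimension $n\ge3$ the following statements are equivalent.*

**a.** *For every Fejér pair $(D,H)$ on every zone, $H$ is subordinate to $d^2$.*

**b.** *For every Fejér pair $(D,H)$ on every zone, $G^D$ is conformal to $g$.*

**c.** *$M$ is locally geodesically rigid.*

**Proof.** We have $d_yd^2(u,y)=2\langle\rho_u,\cdot\rangle$, and $\rho_u(y)$ takes all small values as $u$ varies near $y$. So a and b are equivalent by Lemma 3.1.

Suppose that b fails. Then $m\ge2$ on a nonempty open subset of $S_A$. If this set contains a noncollinear point, Lemmas 4.1 and 2.1a give, near that point, an equivalent metric that is not conformal to $g$. Otherwise Proposition 4.1 applies. In both cases c fails.

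Suppose that c fails. By Weyl's theorem there is an equivalent metric $\bar g$ that is not conformal to $g$ at some point $p$. Let $S$ be a $g$-ball about $p$. If $S$ is small enough, $\bar d^{\,2}$ is a regular distance on $S$, and $\bar d^{\,2}(u,\cdot)$ is convex along the $\bar g$-geodesics of $S$ for all $u\in S$.

Let $z$ minimize $\bar d^{\,2}(\cdot,y)$ on a convex subset of $S$ containing $u$. Then $\bar g(\overline{\exp}_z^{-1}y,\overline{\exp}_z^{-1}u)\le0$. Thus $\bar d^{\,2}(u,\cdot)$ has nonnegative derivative at $z$ in the direction of $y$, and convexity gives $\bar d(u,z)\le\bar d(u,y)$. So $(\bar d^{\,2},\bar d^{\,2})$ is a Fejér pair that violates b. ■

**Remark 4.1** *By (2.4), the conformal class of $G^D$ determines the direction of short proximal steps. On a locally geodesically rigid manifold of dimension at least three, therefore, no choice of a regular distance can precondition the method and keep it Fejér monotone with respect to a regular distance.*

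## 5 Fejér Pairs on Symmetric Hadamard Manifolds

Let $M$ be symmetric. We use the following facts [12]. There is a splitting $M=\mathbb R^k\times M_1\times\dots\times M_p$ with irreducible nonflat factors $M_i$. At each point the operators $R(X,Y)$ span the holonomy algebra $\mathfrak k$, and $R$ is $\mathfrak k$-invariant. Moreover $\mathfrak k=\bigoplus\mathfrak k_i$, where $\mathfrak k_i$ acts irreducibly on $TM_i$ and trivially on the other factors.

### 5.1 The Model Distances

**Definition 5.1** *The* model distances *on a zone $S\subset M$ are the following.*

**a.** *If $M$ has constant negative curvature, normalized to $-1$, they are*

$$B(x,y)=h(x)-h(y)\cosh r-\frac{\sinh r}{r}\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle,\qquad r=d(x,y), \tag{5.21}$$

*where $h$ is smooth on $S$ and $\operatorname{Hess}h-hg>0$.*

**b.** *Otherwise they are*

$$B(x,y)=D_h(x_0,y_0)+\frac12\sum_{i=1}^pc_i\,d^2(x_i,y_i), \tag{5.22}$$

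*where the $c_i$ are positive constants, and $h$ is smooth with $\operatorname{Hess}h>0$ on the projection $S_0$ of $S$ to $\mathbb R^k$.*

**Lemma 5.1** *A model distance $B$ is regular and strictly convex in its first variable, and $d_yB(u,y)$ is a positive multiple of $G^B(\rho_u,\cdot)$. Moreover, for $x,y,z\in S$,*

$$B(x,y)\ge B(x,z)+B(z,y)+\nu\,\langle\operatorname{grad}B(\cdot,y)(z),\exp_z^{-1}x\rangle, \tag{5.23}$$

*with $\nu=\sinh d(x,z)/d(x,z)\geq 1$ in case a and $\nu=1$ in case b. In particular, $(B,B)$ is a Fejér pair.*

**Proof.** In case b everything is checked factor by factor. Inequality (5.23) is the sum of the Euclidean three-point identity [5] and the comparison inequality for triangles [19, Theorem 2.3].

In case a use the hyperboloid model in $\mathbb R^{n+1}$. Let $\hat h$ be the extension of $h$ that is positively homogeneous of degree one. Since

$$x=(\cosh r)\,y+\frac{\sinh r}{r}\exp_y^{-1}x, \tag{5.24}$$

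we have $B(x,y)=\hat h(x)-d\hat h(y)[x]$. Unit speed geodesics satisfy $\gamma''=\gamma$. Hence the second differential of $\hat h$ restricts to $G:=\operatorname{Hess}h-hg$ on tangent vectors, and $b(t)=B(\gamma(t),y)$ satisfies

$$b''-b=G(\gamma',\gamma')>0.$$

If $\gamma(0)=y$, then $b(0)=b'(0)=0$, so $b>0$ elsewhere. Thus $B$ is regular with $G^B=G$, and $b''>0$ along every geodesic.

The second differential of $\hat h$ at $y$ annihilates $y$. So (5.24) gives $d_yB(u,y)=\frac{\sinh r}{r}G(\rho_u,\cdot)$, with $r=d(u,y)$.

The function $B(\cdot,y)-B(\cdot,z)$ is the restriction of a linear function. Applying it to (5.24) at the base point $z$ gives

$$B(x,y)-B(x,z)=\cosh d(x,z)\,B(z,y)+\nu\,\langle\operatorname{grad}B(\cdot,y)(z),\exp_z^{-1}x\rangle,$$

which implies (5.23). Finally, if $z$ minimizes $B(\cdot,y)$ on $[z,x]$, the last term of (5.23) is nonnegative, and (2.5) follows. ■

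**Theorem 5.1** *Let $M$ be a symmetric Hadamard manifold of dimension $n\ge2$. For every Fejér pair $(D,H)$ on a zone $S$ there is a model distance $B$ on $S$ such that $G^D$ is conformal to $G^B$ and $H$ is subordinate to $B$. In particular, if $M$ is irreducible and its curvature is not constant, then $H$ is subordinate to $d^2$.*

**Proof.** By Lemmas 3.1 and 5.1, it suffices to find a model distance with $G^B=\langle A\cdot,\cdot\rangle$.

Suppose first that the curvature is $-1$. The connection (4.20) with $\kappa=-1$ is flat. Since $A$ is a Codazzi tensor, the 1-form $V\mapsto(0,AV)$ is closed for this connection. As $S$ is simply connected, it equals $\hat\nabla(h,W)$ for some section $(h,W)$. This says that $W=\operatorname{grad}h$ and $\langle A\cdot,\cdot\rangle=\operatorname{Hess}h-hg$. (This representation of Codazzi tensors is due to Ferus [9].)

In every other case we claim that all the $\kappa_{ij}$ in (3.9) vanish. If not, the $\phi_i$ are not all equal. Join two vectors of an orthonormal eigenbasis when their values of $\phi$ differ. The resulting graph is connected, and $\mathfrak k$ contains $e\wedge e'$ for each edge $\{e,e'\}$. These operators generate $\mathfrak{so}(n)$. So $R$ is $SO(n)$-invariant and nonzero, and $M$ has constant negative curvature, a contradiction.

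It follows, as for $Z$ in Subsection 4.2, that every $R(X,Y)$ preserves the eigenspaces of $A$. Thus $A$ commutes with $\mathfrak k$, and

$$A=A_0\oplus c_1I\oplus\dots\oplus c_pI$$

with positive functions $c_i$. The tangent distributions of the factors are parallel. So $T$ vanishes when its last two arguments are tangent to different factors, and by symmetry when any two are. Hence each block of $A$ is constant along the other factors and is a Codazzi tensor on its own.

Since $\dim M_i\ge2$, the $c_i$ are constant. The fibers of $S\to S_0$ are convex, so $A_0$ depends only on $x_0$. Its derivative is totally symmetric and $S_0$ is convex, so $A_0=\operatorname{Hess}h$ for some $h$. This gives (5.22). ■

### 5.2 The Proximal Method with Model Distances

With (5.23) available, the Fejér argument of [5, 19] and the summation of Güler [10] apply in the presence of curvature. Let $B$ be a model distance whose function $h$ extends continuously to the closure of its domain. Then $B(x,y)$ and (5.23) extend to $x\in\bar S$. Consider (1.2) with $D=B$ and $y^0\in\mathcal X\cap S$, under the usual hypotheses.

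**Assumption A.** The iterates exist and belong to $S$, and (1.1) has a solution $x^*\in\bar S$.

**Assumption B.** For each $x\in\bar S$ the level sets of $B(x,\cdot)$ are bounded. If $z^j\in S$ and $z^j\to z$, then $B(x,z^j)\to0$ if and only if $x=z$.

**Theorem 5.2** *Under Assumptions A and B, if $f$ is continuous and quasiconvex, then $\{y^k\}$ converges. If $f$ is also convex, then*

$$f(y^k)-f(x^*)\le\frac{B(x^*,y^0)}{\sum_{j=1}^k1/\lambda_j},$$

*so the limit solves (1.1) whenever $\sum1/\lambda_j=+\infty$.*

**Proof.** The values $f(y^k)$ are nonincreasing. Let $x\in\mathcal X\cap\bar S$ satisfy $f(x)\le\inf_kf(y^k)$. By quasiconvexity, $y^k$ minimizes $B(\cdot,y^{k-1})$ on $[y^k,x]$. Hence

$$p_k:=\langle\operatorname{grad}B(\cdot,y^{k-1})(y^k),\exp_{y^k}^{-1}x\rangle\ge0,$$

and (5.23) gives $B(x,y^k)+p_k\le B(x,y^{k-1})$.

Taking $x=x^*$ shows that the sequence is bounded. A cluster point $\bar y$ is also an admissible choice of $x$. So $B(\bar y,y^k)$ is nonincreasing, and it tends to zero by Assumption B. By the same assumption, every cluster point equals $\bar y$.

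If $f$ is convex, optimality of $y^k$ along the segment gives $\lambda_kp_k\ge f(y^k)-f(x)$. Summing with $x=x^*$ and using the monotonicity of $f(y^k)$ proves the estimate. ■

### 5.3 Examples

**Example 5.1 (Positive Definite Matrices)** *Give $\mathcal S^r_{++}$, $r\ge2$, the Hessian metric of $-\ln\det$. It is the product of a line and the irreducible space $\{\det=1\}$. With $\tilde X=X/(\det X)^{1/r}$, the model distances are*

$$D_h(\ln\det X,\ln\det Y)+c\,d^2(\tilde X,\tilde Y).$$

*Only a function of one variable and a constant are free, and $A$ has at most two eigenvalues.*

*Consider the matrix entropy distance $D(X,Y)=\operatorname{Tr}(X\ln X-X\ln Y+Y-X)$. At a diagonal matrix $Y$ with $y_1\ne y_2$, the metric $G^D$ has, relative to $g$, the three distinct eigenvalues*

$$y_1,\qquad y_2,\qquad \frac{y_1y_2\ln(y_1/y_2)}{y_1-y_2}.$$

*So this distance forms a Fejér pair, for the geodesically convex sets, with no regular $H$ on any zone.*

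**Example 5.2 (Hyperbolic Polytopes)** *In the hyperboloid model, let $S=\{x:\ell_i(x)>0,\ i=1,\dots,q\}$ be nonempty and bounded, with the $\ell_i$ linear. Put $\pi_i=\ell_i/\sum_j\ell_j$ and $h=\sum_i\ell_i\ln\pi_i$. Boundedness forces the $\ell_i$ to span the dual space. Hence $\operatorname{Hess}h-hg>0$ by the Cauchy–Schwarz inequality, and $\pi$ is injective on $\bar S$. Formula (5.21) becomes*

$$B(x,y)=\sum_i\ell_i(x)\ln\frac{\pi_i(x)}{\pi_i(y)}.$$

*This is $\sum_j\ell_j(x)$ times the Kullback–Leibler divergence of $\pi(x)$ from $\pi(y)$, so Assumption B holds.*

**Example 5.3 (Second Order Cone)** *With its barrier metric, the interior of the second order cone in $\mathbb R^{1+r}$, $r\ge2$, is the product of a line and a real hyperbolic space. Theorem 5.1 allows only the squared distance on the second factor. The family (5.21) is therefore lost when hyperbolic space is multiplied by a line.*

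## 6 Conclusion

For regular distances in dimension at least three, a zone with a non-Riemannian Fejér monotone proximal method exists exactly when the metric fails to be locally determined, up to scale, by its geodesics. Distances that do not come from an equivalent metric require Weyl nullity on an open set.

Our results determine $H$ up to subordination, and $D$ only through the conformal class of $G^D$. They do not cover nonsmooth or degenerate distances, or convergence proofs that avoid Fejér monotonicity. We also leave open the case of surfaces of variable curvature, and the complete list of Fejér pairs on nonsymmetric manifolds with Weyl nullity.
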